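# Fast Fourier Transforms on Gaussian Space for Arbitrary Compact Symmetry Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spherical Gauss-Laguerre (SGL) basis functions split the Gaussian $L^2$ space on $\mathbb R^3$ into irreducible representations of the rotation group. Their fast transforms rest on a separation of variables, which is unavailable for a general symmetry group. We show that it is not needed. For every fixed $d$ and every closed subgroup $G$ of $\mathrm O(d)$, we construct a basis of the polynomials on $\mathbb R^d$ that splits them into irreducible representations of $G$. For polynomials of degree at most $B$, we pass between samples on a grid of $(B+1)^d$ points and Fourier coefficients, in both directions, with $\mathcal O(B^d\log^3B)$ operations. This is optimal up to the logarithmic factor. The result follows from a quasi-linear decomposition algorithm for any fixed irreducible affine variety with a linear action of a compact Lie group. The algorithms are exact in exact arithmetic and use precomputed constants. Basis functions of equal degree and equal symmetry type need not be orthogonal, but the dual basis has transforms within the same bound. We make no claim about numerical stability.

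## 1 Introduction

The *fast Fourier transform* (FFT) of Cooley and Tukey [1965] splits a function on the circle into irreducible representations of the circle group. Algorithms of this kind are known on the sphere [Driscoll and Healy 1994], on the rotation group [Kostelec and Rockmore 2008], and on the ball [Leistedt and McEwen 2012]. Prestin and Wülker [2017] added the non-compact domain $\mathbb R^3$ with Gaussian weight. They considered the *spherical Gauss-Laguerre* (SGL) *basis functions*
$$L_{n-l-1}^{(l+1/2)}(r^2)\,r^l\,Y_{lm}(\vartheta,\varphi),$$
which are used in protein docking [Ritchie and Kemp 2000]. For these they gave a sampling theorem, transforms of complexity $\mathcal O(B^4)$, and the layout of an $\mathcal O(B^3\log^2B)$ variant. Wülker [2018] extended the transforms to scattered data.

These algorithms start from a product formula for the basis functions and transform one variable at a time. Such formulas are exceptional. A general compact group acting on $\mathbb R^d$ has orbits of several types, and one representation occurs many times in a single degree. This happens for identical particles under rotations and permutations, and for Hermitian matrices under conjugation. We ask whether an FFT nevertheless exists for every compact symmetry group, and we prove that it does.

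We work in the space
$$H:=L^2\big(\mathbb R^d,\mathrm e^{-|\mathbf x|^2}\mathrm d\mathbf x\big),$$
whose inner product is linear in the first argument. Let $\mathcal H_k$ consist of the polynomials of degree at most $k$ that are orthogonal to all polynomials of lower degree. These are the energy levels of the harmonic oscillator, and $H$ is their orthogonal sum. A function is *bandlimited* with *bandlimit* $B$ if it is a polynomial of degree at most $B$.

**Definition 1.1 (adapted basis).** A basis of a $G$-module is *$G$-adapted* if it is partitioned into *blocks* that span irreducible submodules, and $G$ acts on equivalent blocks by identical matrices.

**Theorem 1.2.** *Fix $d\ge1$ and a closed subgroup $G\subset\mathrm O(d)$. The polynomials on $\mathbb R^d$ have a $G$-adapted basis $(H_\omega)$, each block of which lies in one space $\mathcal H_k$, with the following property. Let $(H^*_\omega)$ be the dual basis in $H$, and let $f$ have bandlimit $B\ge2$. Then each of the following can be computed from any other with $\mathcal O(B^d\log^3B)$ operations:*

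1. *the samples of $f$ on the Gauss-Hermite product grid with $(B+1)^d$ nodes;*
2. *the Fourier coefficients $\hat f_\omega:=\langle f,H_\omega\rangle_H$;*
3. *the coefficients $\check f_\omega:=\langle f,H^*_\omega\rangle_H$ of the expansion $f=\sum_\omega\check f_\omega H_\omega$.*

*The passages from 1 to 2 and from 3 to 1 take $\mathcal O(B^d\log^2B)$ operations.*

Blocks of different degrees, and inequivalent blocks, are orthogonal. We do not claim further orthogonality in general. For $G=\mathrm{SO}(3)$ on $\mathbb R^3$, the $H_\omega$ are scalar multiples of the SGL basis functions.

Transforming each energy level with a dense matrix costs $\mathcal O(B^{2d-1})$ operations. We know of no earlier quasi-linear bound for general $G$. Since there are $\binom{B+d}{d}$ coefficients, the exponent $d$ cannot be lowered.

Theorem 1.2 follows from an algebraic result. Let $X\subset\mathbb C^d$ be an irreducible algebraic variety of dimension $n$, and let $\mathcal R_B\subset\mathbb C[X]$ consist of the restrictions of polynomials of degree at most $B$. By Noether normalization, an element of $\mathcal R_B$ can be stored as a fixed number of polynomials in $n$ variables of degree $\mathcal O(B)$. We call this a *representative* (Section 3.2). For $X=\mathbb C^d$, it is the list of monomial coefficients.

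**Theorem 1.3.** *Fix a compact Lie group $G$, not necessarily connected, and a torus $Z$, possibly trivial. Let $G\times Z$ act linearly on $\mathbb C^d$ and preserve $X$. Then $\mathbb C[X]$ has a $G$-adapted basis that contains a basis of every $\mathcal R_B$, and each block of which lies in a weight space of $Z$. For $f\in\mathcal R_B$, $B\geq2$, a representative can be computed from the coordinates with $\mathcal O(B^n\log^2B)$ operations. The coordinates can be computed from a representative with $\mathcal O(B^n\log^3B)$ operations.*

Our complexity model is the usual one for generalized FFTs. An operation is a multiplication by a precomputed complex constant followed by an addition, in exact arithmetic. The precomputation may depend on $B$, but not on $f$, and is not counted. Implied constants depend on $X$ and on the group action.

The proof replaces the product of a radial and a spherical part by a pairing of a highest weight vector with a matrix coefficient. Both factors range over finitely generated algebras. The role of the three-term recurrences is taken by a bound on the dimension of certain spaces of integrals.

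The closest earlier work is the following.

- Maslen [1998] computed Fourier transforms on compact groups and homogeneous spaces by a separation of variables along subgroup chains.
- Driscoll, Healy and Rockmore [1997] treated all three-term recurrences, and De Sa et al. [2018] treated recurrences of bounded width. Section 3.3 follows their divide-and-conquer scheme, with a rank condition reminiscent of the butterfly algorithm [Michielssen and Boag 1996].
- Schmidhuber and Harrow [2026] gave approximate quantum circuits for the Fourier transform on every fixed compact Lie group. They also pass through highest weight vectors, and they build bases by orders of vanishing, as we do in Section 2.1.

Our monomial bases are equivariant versions of the decompositions of Rees [1956] and Stanley [1982]. The dimension count in Lemma 3.6 comes from the theory of holonomic functions [Bernstein 1972; Zeilberger 1990]. The recursion in Proposition 3.3 follows relaxed power series arithmetic [van der Hoeven 2002].

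Section 2 constructs the basis functions. Section 3 contains the sampling theorem, the fast transforms, and the proofs of both theorems. Section 4 gives examples and consequences, and Section 5 discusses the results and their limits.

## 2 Generalized SGL basis functions

### 2.1 Monomial bases of graded modules

A *graded algebra* $S$ is always commutative, finitely generated and $\mathbb N_0$-graded, with $S_0=\mathbb C$. Modules are finitely generated and graded. We use basic commutative algebra as found in [Eisenbud 1995].

The *growth* of a module $M$ is its Krull dimension minus one. Growth at most $n$ implies $\dim M_B=\mathcal O(B^n)$. If $S$ is a domain of growth $n$ and $S_1\neq0$, then $\dim S_B\asymp B^n$.

Let $C$ be a compact Lie group whose identity component $T$ is a torus. Let it act on $S$ by graded automorphisms, and compatibly on $M$.

**Definition 2.1.** A *cell* consists of

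- an open subgroup $C'\subset C$,
- a $C'$-stable subspace $E$ of one graded piece of $M$,
- a list $\theta$ of $k$ homogeneous elements of $S$ of positive degree, each spanning a $C'$-stable line.

Its *vectors* are the elements $c(\theta^b\eta)$. Here $b\in\mathbb N_0^k$, $c$ runs through fixed representatives of $C/C'$, and $\eta$ runs through a basis of $T$-weight vectors of $E$. A *cell decomposition* of $M$ is a finite set of cells whose vectors form a basis of $M$.

For fixed $b$, the vectors of a cell span a $C$-module of bounded dimension, which we call a *packet*. For fixed $c$ and $\eta$, they form a monomial sequence $(c\theta)^b(c\eta)$ of $T$-weight vectors.

**Proposition 2.2.** *Every module of growth at most $n$ has a cell decomposition with $k\le n+1$ in each cell.*

*Proof.* We use induction on the growth, for all groups $C$ at once. If $M$ is finite-dimensional, its graded pieces are cells with $C'=C$ and $k=0$. The induction step combines three constructions.

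(i) *Regular elements.* Suppose that $\xi\in S$ is homogeneous of positive degree, spans a $C$-stable line, and acts injectively on $M$. Then $M/\xi M$ has smaller growth, and hence has a cell decomposition. Lift each of its spaces $E$ to a $C'$-stable subspace of $M$, using complete reducibility, and add $\xi$ to the list $\theta$. Since $\xi^jM/\xi^{j+1}M\cong M/\xi M$, this gives a cell decomposition of $M$.

(ii) *Extensions.* Let $M'\subset M$ be a $C$-stable submodule. Cell decompositions of $M'$ and $M/M'$ give one of $M$, by lifting the cells of the quotient.

(iii) *Induced submodules.* Let $M\ne0$, and let $\mathfrak p$ be maximal among its associated primes. It is homogeneous and $T$-stable, so its stabilizer $C'$ is open. Put $M'':=\{f\in M:\mathfrak pf=0\}$. By maximality, every nonzero element of $M''$ has annihilator $\mathfrak p$. The primes $c\mathfrak p$, $c\in C/C'$, are pairwise incomparable. Therefore the sum $\sum_{c\in C/C'}cM''$ is direct.

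If $\mathfrak p$ contains all homogeneous elements of positive degree, then $M''$ is finite-dimensional. Otherwise, choose a homogeneous weight vector $\xi_0\notin\mathfrak p$ of positive degree, and let $\xi$ be the product of its translates under representatives of $C'/T$. Then $\xi\notin\mathfrak p$ spans a $C'$-stable line, so (i) applies to $M''$ and $C'$. In both cases, the cells of $M''$ for $C'$ are cells of $\bigoplus_c cM''$ for $C$, and they decompose this submodule.

We pass to the quotient and repeat. The process ends because $M$ is Noetherian, and (ii) completes the proof. $\square$

### 2.2 Highest weight vectors and matrix coefficients

Let $G$, $Z$ and $X$ be as in Theorem 1.3. With an invariant indeterminate $\tau$ of degree one, we form the graded domain
$$R:=\bigoplus_{B\ge0}\mathcal R_B\,\tau^B,$$
which has growth $n$.

Let $K$ be the identity component of $G$. Fix a maximal torus $T$ and a system of positive roots. Let $C\subset G$ be the subgroup that normalizes $T$ and preserves the positive roots. Then $C\cap K=T$ and $G=KC$.

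Let $U\subset R$ be the algebra of elements annihilated by all positive root vectors. It is stable under $C\times Z$. It is also finitely generated: this is the Hadziev-Grosshans theorem on the invariants of a maximal unipotent subgroup of a reductive group [Grosshans 1997].

Choose generators $m_i$ of $U$ that are weight vectors, with weights $\lambda_i$ and degrees $\delta_i\ge1$. Write $U_{B,\lambda}$ for the weight spaces of $U_B$. Since $U$ is a domain, the weights that occur in $U_B$ form the set
$$\Gamma_B=\Big\{\sum_ic_i\lambda_i:\ c_i\in\mathbb N_0,\ \sum_ic_i\delta_i=B\Big\}.$$

For a dominant weight $\lambda$, let $V_\lambda$ be the irreducible unitary $K$-module, with dimension $d_\lambda$ and unit highest weight vector $v_\lambda$. Put
$$a_v(g):=\langle v,gv_\lambda\rangle,\qquad A_\lambda:=\{a_v:v\in V_\lambda\},\qquad\Delta_\lambda:=a_{v_\lambda}.$$
Under left translations, $A_\lambda\cong V_\lambda$. Since $v_\lambda\otimes v_\mu$ generates a copy of $V_{\lambda+\mu}$, we have
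$$A_\lambda A_\mu=A_{\lambda+\mu},\qquad\Delta_\lambda\Delta_\mu=\Delta_{\lambda+\mu}.\tag{1}$$
Hence
$$A:=\bigoplus_{B\ge0}\ \bigoplus_{\lambda\in\Gamma_B}A_\lambda\,\tau^B$$
is a graded domain, generated by the spaces $A_{\lambda_i}\tau^{\delta_i}$. The torus $T\times T$ acts on it by left and right translations. The right action separates the different $\lambda$.

Let $p$ be the growth of $U$, and let $r+1$ be the rank of the lattice spanned by the vectors $(\lambda_i,\delta_i)$. Then $\dim U_B\asymp B^p$ and $|\Gamma_B|\asymp B^r$. Let $\Phi$ be the set of positive roots that are not orthogonal to $\lambda_*:=\sum_i\lambda_i$, and put $\nu:=|\Phi|$.

**Lemma 2.3.** *We have $p+\nu=n$, the algebra $A$ has growth $r+\nu$, and*
$$\mu_B:=\max_\lambda\dim U_{B,\lambda}=\mathcal O(B^{p-r}).$$

*Proof.* Positive roots outside $\Phi$ are orthogonal to every $\lambda_i$. By Weyl's dimension formula, $d_\lambda\lesssim B^\nu$ and $d_{\lambda+B\lambda_*}\gtrsim B^\nu$ for $\lambda\in\Gamma_B$.

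Now $\dim R_B=\sum_\lambda d_\lambda\dim U_{B,\lambda}\lesssim B^{p+\nu}$. Multiplying $U_B$ by $(\prod_im_i)^B$ shows that $\dim R_{(1+\sum\delta_i)B}\gtrsim B^{p+\nu}$. Thus $n=p+\nu$. The same two estimates, applied to $\dim A_B=\sum_{\lambda\in\Gamma_B}d_\lambda$, give the growth of $A$.

Finally, multiply a largest weight space of $U_B$ by one nonzero vector of each weight in $\Gamma_B$. This gives $\mu_B|\Gamma_B|\le\dim U_{2B}$. $\square$

### 2.3 The basis

For $a\in A_\lambda$ and $m\in U_{B,\lambda}$, define
$$[a,m]:=d_\lambda\int_Ka(g)\,(gm)\,\mathrm dg\ \in R_B,\tag{2}$$
with the normalized Haar measure. Let $\iota:V_\lambda\to R_B$ be the equivariant map with $\iota(v_\lambda)=m$. Schur orthogonality gives $[a_v,m]=\iota(v)$. Therefore (2) defines an isomorphism of $K$-modules
$$\bigoplus_{\lambda\in\Gamma_B}A_\lambda\otimes U_{B,\lambda}\ \cong\ R_B.$$

We apply Proposition 2.2 to $A$ with the group $T\times T$, and to $U$ with the group $C\times Z$. In both cases we start with construction (i) for $\xi=\tau$. Then multiplication by $\tau$ maps basis vectors to basis vectors. In particular, each $A_\lambda$ receives a basis of weight vectors that does not depend on $B$.

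For each class of irreducible $C$-modules, fix a model with a basis of $T$-weight vectors. Split each packet of $U$ into irreducible $(C\times Z)$-modules, and identify them with these models. Use the same choices for packets that differ by a power of $\tau$. We call the result the *standard basis* of $U$. It differs from the basis of cell vectors by blocks of bounded size, and this change of basis preserves weights.

The basis of Theorem 1.3 consists of the elements $[a,m]$, with $\tau$ set equal to one. Here $m$ runs through the standard basis of $U$, and $a$ runs through the basis of $A_\lambda$, where $\lambda$ is the weight of $m$. Since $[a,\tau m]=\tau[a,m]$, the bases of the spaces $\mathcal R_B$ are nested.

**Lemma 2.4.** *This basis is $G$-adapted, and each block lies in a weight space of $Z$.*

*Proof.* A block consists of all $[a,m]$ for which $m$ belongs to one of the chosen irreducible $C$-modules $\Sigma$. The torus $Z$ acts on $\Sigma$, and hence on the block, by a character.

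The group $K$ acts on the factor $a$ alone. For $c\in C$, the substitution $g\mapsto c^{-1}gc$ in (2) gives
$$c[a,m]=[a^c,cm],\qquad a^c(g):=a(c^{-1}gc).$$
So the span of the block is stable under $G=KC$, and the representation matrices depend only on the class of $\Sigma$.

The highest weight vectors in this span form $\Sigma$. Those in a nonzero $G$-submodule form a nonzero $C$-submodule of $\Sigma$, hence all of $\Sigma$. The span is therefore irreducible. Equivalent blocks have equivalent modules $\Sigma$, and thus identical matrices. $\square$

To return to $H$, let $\mathcal W:=\exp(-\nabla^2/4)$. This operator commutes with $\mathrm O(d)$. It maps the monomial $\mathbf x^\alpha$ to a positive multiple of the orthonormal product Hermite polynomial $h_\alpha\in\mathcal H_{|\alpha|}$.

**Definition 2.5 (generalized SGL basis functions).** Let $G\subset\mathrm O(d)$ be closed. Take $X=\mathbb C^d$, and let $Z=\mathrm U(1)$ act by scalars. The basis $(q_\omega)$ constructed above then consists of homogeneous polynomials. We put $H_\omega:=\mathcal Wq_\omega$.

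By Lemma 2.4, this basis is $G$-adapted, and each block lies in one space $\mathcal H_k$.

## 3 Fast Fourier transforms for generalized SGL basis functions

We first state the sampling theorem. We then compute coordinates in cell decompositions, develop a fast summation method, and combine the two. All algorithms are linear and perform a fixed sequence of operations. Throughout, $B\ge2$.

### 3.1 Sampling theorem

Let $\mathbf x_\psi$ and $w_\psi>0$ be the nodes and weights of the $d$-fold product of the Gauss-Hermite rule with $B+1$ nodes. This rule is exact up to degree $2B+1$ in each variable. Hence we have:

**Theorem 3.1.** *If $f$ has bandlimit $B$ and $\deg H_\omega\le B$, then*
$$\hat f_\omega=\sum_\psi w_\psi f(\mathbf x_\psi)\overline{H_\omega(\mathbf x_\psi)},\qquad\check f_\omega=\sum_\psi w_\psi f(\mathbf x_\psi)\overline{H^*_\omega(\mathbf x_\psi)}.$$

Even with stored basis values, direct evaluation of these sums takes of the order of $B^{2d}$ operations.

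### 3.2 Coordinates in a cell decomposition

Let $M$ be an $S$-module of growth at most $n$. A *presentation* of $M$ consists of homogeneous $y_0,\dots,y_n\in S$ of positive degree, and homogeneous generators $\eta_1,\dots,\eta_\ell$ of $M$ over the polynomial ring $P:=\mathbb C[y_0,\dots,y_n]$. Presentations exist by Noether normalization. Redundant parameters $y_i$ are allowed.

A *representative* of $f\in M_B$ is a vector $v\in P^\ell$ with $f=\sum_jv_j\eta_j$, where $v_j$ is homogeneous of degree $B-\deg\eta_j$. It has $\mathcal O(B^n)$ coefficients. Homogeneous polynomials are multiplied by setting $y_n=1$ and using the FFT.

A *dyadic cube* of side $s=2^j$ in $\mathbb N_0^k$ is a set $a+\{0,\dots,s-1\}^k$ with $a\in s\mathbb N_0^k$. Its *children* are the dyadic cubes of side $s/2$ contained in it.

**Lemma 3.2.** *Fix a presentation, a homogeneous $\eta\in M$, and homogeneous $\theta_0,\dots,\theta_k\in S$ of positive degree, where $k\le n$.*

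(a) *A representative of a homogeneous sum $\sum_bc_b\theta^b\eta\in M_B$ can be computed from $(c_b)$ with $\mathcal O(B^n\log^2B)$ operations.*

(b) *Let $n\ge1$ and $\theta_0=y_0$. If only indices with $b_0<s$ occur, where $s=\mathcal O(B)$, then a representative modulo $y_0^s$ can be computed with $\mathcal O(sB^{n-1}\log^2B)$ operations.*

(c) *Let $J$ be a fixed homogeneous matrix over $P$. For a homogeneous vector $v$ of degree $B$ in its image, a solution of $Jw=v$ can be computed with $\mathcal O(B^n)$ operations.*

*Proof.* Consider a dyadic cube $Q$ of side $\sigma$ with corner $a$ that contains an index of the sum. We compute a representative of $\sum_{b\in Q}c_b\theta^{b-a}\eta$, which is homogeneous of degree $\mathcal O(\sigma)$. It is obtained from the representatives for the children by multiplication with precomputed polynomial matrices of degree $\mathcal O(\sigma)$. This costs $\mathcal O(\sigma^n\log B)$. The indices lie on a hyperplane, so there are $\mathcal O((B/\sigma)^n)$ such cubes. Summing over the $\mathcal O(\log B)$ values of $\sigma$ proves (a).

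For (b), we work modulo $y_0^s$. One cube then costs $\mathcal O(\min(s,\sigma)\,\sigma^{n-1}\log B)$, and there are $\mathcal O(\lceil s/\sigma\rceil(B/\sigma)^{n-1})$ cubes.

For (c), divide by a fixed Gröbner basis of the image. This visits the $\mathcal O(B^n)$ monomials in decreasing order, and each reduction costs $\mathcal O(1)$. A fixed matrix turns the quotients into $w$. $\square$

By (a), a change of presentation costs $\mathcal O(B^n\log^2B)$. By (c), an element known to lie in a fixed submodule can be rewritten in a presentation of that submodule. For this, the columns of $J$ are the generators of the submodule together with the relations of $M$.

**Proposition 3.3.** *For the cell decomposition of Proposition 2.2, the coordinates of $f\in M_B$ can be computed from a representative with $\mathcal O(B^n\log^3B)$ operations.*

*Proof.* For $n=0$, all vectors have bounded length. For $n\ge1$, we use induction and follow the three constructions.

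In (ii), we compute the coordinates in $M/M'$ and subtract the corresponding combination of lifted vectors, using Lemma 3.2(a). We then rewrite the difference in $M'$ and compute its coordinates there. In (iii), we choose a presentation whose generators lie in the individual summands, and treat each summand separately.

It remains to treat (i). Take a presentation of $M/\xi M$ with parameters $y_1,\dots,y_n$, lift its generators, and put $y_0:=\xi$. By the graded Nakayama lemma, this is a presentation of $M$. Let the columns of $J$ generate its relations.

*Division by $\xi$.* Suppose that $v$ represents $\xi f'$. Then $v|_{y_0=0}$ lies in the image of $J|_{y_0=0}$. Lemma 3.2(c) gives a vector $w$ in the variables $y_1,\dots,y_n$ such that $v-Jw$ is divisible by $y_0$. Since $\xi$ acts injectively, $(v-Jw)/y_0$ represents $f'$. Only $\mathcal O(B^{n-1})$ coefficients are changed, so one division costs $\mathcal O(B^{n-1})$. If $v$ is known modulo $y_0^j$, the result is known modulo $y_0^{j-1}$.

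*Recursion.* Write $f=\sum_j\xi^jf_j$, where each $f_j$ is a combination of the lifted basis vectors of $M/\xi M$. The coordinates of $f_0,\dots,f_{s-1}$ depend only on a representative modulo $y_0^s$. Let $c(s)$ be the cost of computing them, for degrees up to $B$. By induction, $c(1)=\mathcal O(B^{n-1}\log^3B)$.

Given a representative modulo $y_0^{2s}$, we first compute $f_0,\dots,f_{s-1}$. We subtract $\sum_{j<s}\xi^jf_j$ modulo $y_0^{2s}$ by Lemma 3.2(b), and divide $s$ times by $\xi$. A second recursive call then yields $f_s,\dots,f_{2s-1}$. Thus
$$c(2s)\le2c(s)+\mathcal O(sB^{n-1}\log^2B).$$
Taking for $s$ the least power of two above $B$ proves the claim. $\square$

### 3.3 Fast summation

Let $\Pi_s$ be the space of polynomials in $x=(x_1,\dots,x_n)$ of degree at most $s$ in each variable. For a $\mathbb C$-vector space $W$, we write $\Pi_sW$ for the span of all products. An *$s$-relation* is a linear relation with coefficients in $\Pi_s$. Vectors are *$s$-dependent* if they satisfy a nontrivial $s$-relation.

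**Lemma 3.4.** *Let $W\subset\mathbb C(x)^\ell$ be a finite-dimensional $\mathbb C$-vector space in which any $\rho+1$ elements are $s$-dependent. Then there are an integer $e\le\rho$, a $\mathbb C$-linear map $\pi:W\to(\Pi_{3^\rho s})^e$, and a matrix $N$ over $\mathbb C(x)$ such that*

- *$F=N\pi(F)$ for all $F\in W$;*
- *$\pi$ preserves all $s$-relations among elements of $W$.*

*Proof.* Assume $W\ne0$. Let $e(t)$ be the largest size of a $t$-independent family in $W$. Then $\rho\ge e(s)\ge e(3s)\ge\dots\ge1$. So there is $t=3^js$ with $j<\rho$ and $e(t)=e(3t)=:e$.

Choose $3t$-independent $G_1,\dots,G_e\in W$. Every $F\in W$ satisfies
$$q_FF=\sum_ia_iG_i,\qquad q_F,a_i\in\Pi_t,\quad q_F\ne0.$$
Put $c(F):=(a_i/q_F)_i$. Clearing denominators and using $3t$-independence shows that $c$ is well defined and linear.

Let $q$ be the least common denominator of all vectors $c(F)$. For each irreducible factor $u$ of $q$, those $F$ for which $(q/u)c(F)$ is polynomial form a proper subspace. If $F$ lies outside these finitely many subspaces, then $q$ is the least denominator of $c(F)$. Hence $q$ divides $q_F$, and $qc(F)\in(\Pi_t)^e$. Such $F$ span $W$.

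We may therefore take $\pi:=qc$ and $N:=(G_1,\dots,G_e)/q$. An $s$-relation $\sum_ju_jF_j=0$ yields an $(s+t)$-relation among the $G_i$, with coefficient vector $\sum_ju_j\pi(F_j)$. This vector must vanish. $\square$

We call index sets $I_B\subset\mathbb N_0^k$ *$n$-flat* if, for some constant $\kappa$, each $I_B$ lies in $[0,\kappa B]^k$ and in a union of at most $\kappa$ affine subspaces of dimension at most $n$. Such a set meets $\mathcal O((B/s)^n)$ dyadic cubes of side $s=\mathcal O(B)$.

**Proposition 3.5.** *Let $I_B$ be $n$-flat, and let $F_b\in\mathbb C(x)^\ell$ for $b\in I_B$. Suppose that, for every dyadic cube $Q$ of side $s$, the space $W_Q:=\operatorname{span}\{F_b:b\in I_B\cap Q\}$ satisfies*
$$\dim\Pi_sW_Q\le\rho\,(s+1)^n,\tag{3}$$
*where $\ell$ and $\rho$ do not depend on $B$. Then $\mathcal O(B^n\log^2B)$ operations compute the coefficients of $\sum_bc_bF_b$ from $(c_b)$, whenever this sum lies in $(\Pi_{\kappa B})^\ell$.*

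*Proof.* By (3), any $\rho+1$ elements of $W_Q$ are $s$-dependent. Consider the tree of dyadic cubes that meet $I_B$, with a root of side $\mathcal O(B)$ containing $I_B$.

*Precomputation.* Descending from the root, we construct linear maps
$$\pi_Q:W_Q\to(\Pi_{3^\rho s})^{e_Q},\qquad e_Q\le\rho,$$
that preserve $s$-relations. For the root, we apply Lemma 3.4 to $W_Q$. If $Q$ has parent $Q^+$, then $\pi_{Q^+}$ preserves $s$-relations. So Lemma 3.4 applies to $\pi_{Q^+}(W_Q)$, and we let $\pi_Q$ be the composite map. This gives a rational matrix $N_Q$ of bounded size with $\pi_{Q^+}=N_Q\pi_Q$ on $W_Q$.

*Evaluation.* Put $F_Q:=\sum_{b\in I_B\cap Q}c_bF_b$. At a leaf, $\pi_Q(F_Q)=c_b\pi_Q(F_b)$ costs $\mathcal O(1)$. At an inner cube $Q^+$ of side $2s$, we use
$$\pi_{Q^+}(F_{Q^+})=\sum_{Q\text{ child of }Q^+}N_Q\,\pi_Q(F_Q).$$
The left side is a polynomial vector of degree $\mathcal O(s)$. We evaluate the right side on a product of $n$ scaled sets of $\mathcal O(s)$ roots of unity, and interpolate. The scalings are chosen so that no denominator vanishes on this grid, and the values of $N_Q$ are precomputed. With the FFT, this costs $\mathcal O(s^n\log B)$.

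Each level of the tree thus costs $\mathcal O(B^n\log B)$. At the root, one more evaluation and interpolation recovers $F_Q=N\pi_Q(F_Q)$. $\square$

We now identify sequences that satisfy (3). Let $\mathcal O_K$ be the algebra of matrix coefficients of $K$, that is, the coordinate ring of its complexification $K_{\mathbb C}$. Let $L$ be a finitely generated field extension of $\mathbb C$. We call $(F_b)_{b\in\mathbb N_0^k}$ a *period sequence* in $L$ if
$$F(z):=\sum_bF_bz^b=\int_K\frac{\varphi}{D}\,\mathrm dg\tag{4}$$
for some $\varphi\in\mathcal O_K\otimes L$ and $D\in(\mathcal O_K\otimes L)[z_1,\dots,z_k]$ with $D|_{z=0}=1$. The integrand is expanded as a power series in $z$ and integrated coefficientwise. The monomials in finitely many elements of $L$, times a fixed element, form a period sequence.

**Lemma 3.6.** *Let $(F_b)$ be a period sequence, and let $x_1,\dots,x_n\in L$ be algebraically independent. There is a constant $\rho$ with the following property. Let $W$ be spanned by some nonzero $F_b$ whose indices lie in one cube of side $s$ and whose ratios are algebraic over $\mathbb C(x)$. Then $\dim\Pi_sW\le\rho(s+1)^n$.*

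*Proof.* Extend $x$ to a transcendence basis $x'=(x_1,\dots,x_{n'})$ of $L$, and let $\Pi'_s$ denote the corresponding polynomial spaces. Monomials in the added variables are linearly independent over the algebraic closure of $\mathbb C(x)$ in $L$. Thus $\dim\Pi'_sW=(s+1)^{n'-n}\dim\Pi_sW$, and it suffices to prove $\dim\Pi'_sW=\mathcal O(s^{n'})$.

*Finite rank.* Integration defines an $L(z)$-linear map from $\mathcal S:=(\mathcal O_K\otimes L(z))[1/D]$ to the fraction field of $L[[z]]$. It commutes with the derivatives $\partial_j:=\partial/\partial z_j$, and it annihilates derivatives along left-invariant vector fields.

The invariant volume form identifies the quotient of $\mathcal S$ by the latter derivatives with the top algebraic de Rham cohomology of the variety $\{D\ne0\}\subset K_{\mathbb C}$ over the field $L(z)$. The de Rham cohomology of a smooth affine variety over a field of characteristic zero is finite-dimensional [Grothendieck 1966; Monsky 1972]. So the image of $\mathcal S$ is finite-dimensional over $L(z)$, and hence over $\mathbb C(x',z)$. It contains $F$ and is stable under the $\partial_j$.

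*Upper bound.* Choose a basis of this image over $\mathbb C(x',z)$ that contains $F$. Let $q\in\mathbb C[x',z]$ be a common denominator for the derivatives of the basis elements. By induction, $q^{|\gamma|}\partial^\gamma F$ is a combination of the basis elements with polynomial coefficients of degree $\mathcal O(|\gamma|)$. Therefore the $\mathbb C$-span $\mathcal E_s$ of all series
$$x'^{\alpha}z^\beta\partial^\gamma F,\qquad\alpha_i,\beta_j,\gamma_j\le3s,$$
has dimension $\mathcal O(s^{n'+k})$.

*Lower bound.* Let $Q$ be the given cube, and put $Q':=Q+(s,\dots,s)$. For $b'\in Q'$, let $\Lambda_{b'}$ be the Lagrange polynomial of degree less than $s$ in each variable that equals one at $b'$ and vanishes on the rest of $Q'$. For $b\in Q$ and $x'^\alpha\in\Pi'_s$, the series
$$\Lambda_{b'}(z_1\partial_1,\dots,z_k\partial_k)\big(x'^{\alpha}z^{b'-b}F\big)$$
lies in $\mathcal E_s$. Its coefficient at $z^{b'}$ is $x'^\alpha F_b$, and its other coefficients with exponents in $Q'$ vanish. Hence the image of $\mathcal E_s$ under restriction to these $s^k$ coefficients contains $(\Pi'_sW)^{Q'}$. This gives $s^k\dim\Pi'_sW\le\dim\mathcal E_s$. $\square$

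For a graded domain $S$, let $S_{(0)}$ be the field of quotients of homogeneous elements of equal degree. Its transcendence degree is the growth of $S$.

**Proposition 3.7.** *Let $S$ be a graded domain of growth $j$, and let $t$ be a list of $n-j\geq0$ indeterminates. Let $(F_b)$ be a period sequence in a field $L\supset S[t]$, and let $I_B$ be $n$-flat. Suppose that the ratios of the nonzero $F_b$, $b\in I_B$, are algebraic over $S_{(0)}(t)$.*

*Then $\mathcal O(B^n\log^2B)$ operations compute representatives of all $t$-coefficients of $\sum_{b\in I_B}c_bF_b$, whenever this sum lies in $S_B[t]$ and has degree at most $\kappa B$ in $t$.*

*Proof.* Choose a Noether normalization $P=\mathbb C[y_0,\dots,y_j]\subset S$ with parameters of equal degree. Put $x:=(y_1/y_0,\dots,y_j/y_0,t)$. Then $S_{(0)}(t)$ is algebraic over $\mathbb C(x)$.

As a torsion-free $P$-module, $S$ admits a homogeneous embedding $\iota:S\to P^\ell$. Extend it to a linear map $L\to\mathbb C(x,y_0)^\ell$ over the field $\mathbb C(x,y_0)$. Compose each component with a $\mathbb C(x)$-linear functional that sends all powers of $y_0$ to one. We obtain a $\mathbb C(x)$-linear map $\iota':L\to\mathbb C(x)^\ell$. On $S_B[t]$, it is the dehomogenization of $\iota$.

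A $\mathbb C(x)$-linear map cannot increase $\dim\Pi_sW$. By Lemma 3.6, the vectors $\iota'(F_b)$ therefore satisfy (3). Proposition 3.5 computes $\iota'$ of the sum. We homogenize and invert $\iota$ on each of the $\mathcal O(B^{n-j})$ coefficients by Lemma 3.2(c). Lemma 3.2(a) converts the results to any other presentation. $\square$

### 3.4 Completion: proof of Theorem 1.3

The properties of the basis were shown in Section 2.3. It remains to give the two algorithms.

#### 3.4.1 From coordinates to a representative

We first change from the standard basis of $U_B$ to its cell vectors, at a cost of $\mathcal O(\dim R_B)$. The sum to be computed then splits into finitely many parts. In each part, $a=\theta^b\eta\in A_B$ and $m=\theta'^{b'}\eta'\in U_B$ run through two fixed monomial sequences, subject to having the same $\lambda$.

By (2), the element $d_\lambda^{-1}[a,m]$ is the coefficient of $z^bz'^{b'}$ in
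$$\int_K\frac{\eta(g)\,(g\eta')}{\prod_i\big(1-z_i\theta_i(g)\big)\prod_j\big(1-z'_j\,(g\theta'_j)\big)}\,\mathrm dg,\tag{5}$$
where $\tau$ is set equal to one in $\eta$ and the $\theta_i$. So these elements belong to a period sequence in the fraction field of $R$.

We claim that the index sets $I_B$ of pairs $(b,b')$ are $n$-flat. Their union over all $B$ is the set of non-negative integer solutions of a linear system, which expresses the equality of the two degrees and of the two weights. By Dickson's lemma, this union consists of finitely many translates of the monoid $\mathcal M$ of solutions of the homogeneous system. It contains $\mathcal O(B^{n+1})$ elements of degree at most $B$, because $|I_B|\le\dim R_B$. If it is nonempty, $\mathcal M$ therefore has rank at most $n+1$. The degree is positive on $\mathcal M\setminus\{0\}$, so fixing it leaves affine subspaces of dimension at most $n$. This proves the claim.

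Proposition 3.7, with $S=R$ and no variables $t$, now computes each part with $\mathcal O(B^n\log^2B)$ operations.

#### 3.4.2 From a representative to coordinates

Choose root vectors $E_\alpha$, and put
$$u(t):=\exp\Big(\sum_{\alpha\in\Phi}t_\alpha E_\alpha\Big),\qquad\tilde a(t):=\langle u(t)v,v_\lambda\rangle\quad\text{for }a=a_v\in A_\lambda.$$
The polynomial $\tilde a(t)$ is the value at $u(t)^{-1}$ of the holomorphic extension of $a$. So $a\mapsto\tilde a$ is multiplicative. By (1), $\tilde a$ has degree $\mathcal O(B)$ for $\lambda\in\Gamma_B$.

For these $\lambda$, the map $a\mapsto\tilde a$ is injective on $A_\lambda$. Indeed, $E_{-\alpha}v_\lambda=0$ for positive roots $\alpha\notin\Phi$. By the Poincaré-Birkhoff-Witt theorem, $V_\lambda$ is generated from $v_\lambda$ by the nilpotent Lie algebra spanned by the $E_{-\alpha}$, $\alpha\in\Phi$. It is therefore spanned by the vectors $u(t)^*v_\lambda$. With formal exponentials $\mathrm e^\lambda$, we obtain an embedding of algebras
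$$A\ni a\tau^B\longmapsto\mathrm e^\lambda\,\tilde a(t)\,\tau^B.\tag{6}$$

Next, define functions $\chi_B$ on $K$ by
$$\sum_B\chi_Bz_0^B:=\prod_i\big(1-z_0^{\delta_i}\Delta_{\lambda_i}\big)^{-1}.$$
By (1), $\chi_B=\sum_{\lambda\in\Gamma_B}n_{\lambda,B}\Delta_\lambda$ with positive integers $n_{\lambda,B}$. For $f\in R_B$, put
$$\mathcal Pf:=\int_K\chi_B(g)\,\big(g\,u(t)f\big)\,\mathrm dg.$$
For $v\in V_{\lambda'}$, Schur orthogonality gives $\int_K\Delta_\lambda(g)\,gv\,\mathrm dg=d_\lambda^{-1}\langle v,v_\lambda\rangle v_\lambda$ if $\lambda'=\lambda$, and zero otherwise. Consequently,
$$\mathcal P[a,m]=\frac{n_{\lambda,B}}{d_\lambda}\,\tilde a(t)\,m,\qquad a\in A_\lambda,\ m\in U_{B,\lambda}.\tag{7}$$
In particular, $\mathcal P$ maps $R_B$ into $U_B[t]$, with degree $\mathcal O(B)$ in $t$.

> **Algorithm 1: Fast decomposition**
>
> **Data:** A representative of $f=\sum_m[a_m,m]\in R_B$, where $m$ runs through the standard basis of $U_B$.
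>
> **Result:** The coordinates of all $a_m$.
>
> 1. Compute representatives of the $t$-coefficients of $\mathcal Pf$.
> 2. Expand each of them in the standard basis of $U_B$, and rescale by (7). This yields all polynomials $\tilde a_m$.
> 3. Partition the vectors $m$ into $\mu_B$ batches, each containing at most one vector of each weight.
> 4. For each batch, use (6) to compute a representative of $\sum_ma_m\tau^B\in A_B$ from the $\tilde a_m$. Compute its coordinates.

The different $a_m$ of a batch lie in different spaces $A_\lambda$, so step 4 yields the coordinates of each of them. We now count the operations.

*Step 1.* The input is a sum of finitely many combinations of monomials $y^b\eta\in R_B$. The element $\mathcal P(y^b\eta)$ is the coefficient of $z_0^Bz'^{\,b}$ in
$$\int_K\frac{g\,u(t)\eta}{\prod_i\big(1-z_0^{\delta_i}\Delta_{\lambda_i}(g)\big)\prod_{j=0}^n\big(1-z'_j\;g\,u(t)y_j\big)}\,\mathrm dg.$$
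This defines a period sequence in the fraction field of $R[t]$. For fixed $B$, the indices $(B,b)$ lie in an affine subspace of dimension $n$, and the terms lie in $U_B[t]$. Since $p+\nu=n$ by Lemma 2.3, Proposition 3.7 applies with $S=U$. The cost is $\mathcal O(B^n\log^2B)$.

*Step 2.* There are $\mathcal O(B^\nu)$ coefficients. Each costs $\mathcal O(B^p\log^3B)$ by Proposition 3.3.

*Step 4.* By (6), the input for a batch is a combination of the monomials $\mathrm e^\lambda t^\alpha\tau^B$ with $\lambda\in\Gamma_B$ and $|\alpha|=\mathcal O(B)$. Write the weights in a basis of the weight lattice. Choose a fixed weight $\lambda_0$ such that $\lambda+B\lambda_0$ has non-negative coordinates for all $\lambda\in\Gamma_B$. Then
$$\mathrm e^\lambda t^\alpha\tau^B=\mathrm e^{\lambda+B\lambda_0}\,t^\alpha\,(\mathrm e^{-\lambda_0}\tau)^B$$
belongs to a period sequence, and the index sets are $(r+\nu)$-flat.

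The ratios of these monomials lie in the field generated by $t$ and all $\mathrm e^{\lambda-\lambda'}$ with $\lambda,\lambda'$ in a common set $\Gamma_B$. This field contains $A_{(0)}$, and both fields have transcendence degree $r+\nu$. So Proposition 3.7 applies with $S=A$ and no separate indeterminates. Together with Proposition 3.3, one batch costs $\mathcal O(B^{r+\nu}\log^3B)$.

There are $\mu_B=\mathcal O(B^{p-r})$ batches. The total is $\mathcal O(B^{p+\nu}\log^3B)=\mathcal O(B^n\log^3B)$, which proves Theorem 1.3. $\square$

### 3.5 Matrix-vector notation and proof of Theorem 1.2

Restrict all indices to degree at most $B$. Define the invertible matrix $\mathsf T$ by $H_\omega=\sum_\alpha\mathsf T_{\alpha\omega}h_\alpha$. By Definition 2.5, it is the matrix of monomial coefficients of the $q_\omega$, up to a diagonal factor.

For $X=\mathbb C^d$, we use the presentation of $R$ with parameters $\tau,\tau x_1,\dots,\tau x_d$ and the single generator $1$. Representatives are then unique, and every coefficient vector is a valid input. So Theorem 1.3 applies $\mathsf T$ with $\mathcal O(B^d\log^2B)$ operations and $\mathsf T^{-1}$ with $\mathcal O(B^d\log^3B)$ operations.

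Put $\mathsf Y:=[h_\alpha(\mathbf x_\psi)]_{\psi;\alpha}$ and $\mathsf W:=\operatorname{diag}[w_\psi]$. The matrix $\mathsf Y$ consists of columns of the $d$-th Kronecker power of a univariate Hermite transform. Each univariate transform costs $\mathcal O(B\log^2B)$ [Driscoll, Healy and Rockmore 1997]. Hence $\mathsf Y$ costs $\mathcal O(B^d\log^2B)$.

By the transposition principle [Bürgisser et al. 1997, Chap. 13], a linear algorithm for a matrix yields one for its conjugate transpose. The cost changes by at most a constant factor and a term linear in the numbers of rows and columns.

For the sample vector $\mathbf f$, Theorem 3.1 and the identity $\mathsf Y^{\mathrm H}\mathsf W\mathsf Y=I$ give
$$\hat{\mathbf f}=\mathsf T^{\mathrm H}\mathsf Y^{\mathrm H}\mathsf W\mathbf f,\qquad\check{\mathbf f}=\mathsf T^{-1}\mathsf Y^{\mathrm H}\mathsf W\mathbf f,\qquad\mathbf f=\mathsf Y\mathsf T\check{\mathbf f}=\mathsf Y(\mathsf T^{-1})^{\mathrm H}\hat{\mathbf f}.$$
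These factorizations prove Theorem 1.2. $\square$

Fast univariate interpolation converts between any two product grids with $B+1$ distinct nodes per axis in $\mathcal O(B^d\log^2B)$ operations. So Theorem 1.2 also holds for a regular Cartesian grid.

## 4 Examples and consequences

For $\mathrm{SO}(3)$ on $\mathbb R^3$, each $\mathcal H_k$ contains every irreducible representation at most once, and each weight occurs at most once in a block. Our basis functions are weight vectors. They are therefore multiples of the SGL basis functions with $k=2n-l-2$. The SGL bandlimit $n\le B$ implies $k\le2B-2$, so the forward transform has the complexity $\mathcal O(B^3\log^2B)$ stated by Prestin and Wülker [2017].

Further instances of Theorem 1.2 are:

- a fixed number $k$ of identical particles in space, with $d=3k$ and symmetry $\mathrm O(3)\times S_k$;
- the five-dimensional quadrupole oscillator under $\mathrm{SO}(3)$ [Chacón et al. 1976];
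- Hermitian $k\times k$ matrices with Gaussian weight under unitary conjugation, with $d=k^2$.

The two coefficient vectors take over the role of orthonormality. For bandlimited $f$ and $h$, and $g\in G$, we have
$$\langle gf,h\rangle_H=\sum_\beta\hat{\mathbf h}_\beta^{\mathrm H}\,\varrho_\beta(g)\,\check{\mathbf f}_\beta,$$
where $\beta$ runs through the blocks and $\varrho_\beta$ is the representation matrix. This is the formula on which spectral matching rests. For $h=f$ and $g=1$, its partial sums give the squared norms of all isotypic components in every energy level.

Theorem 1.3 also gives sampling algorithms on other domains.

**Corollary 4.1.** *In Theorem 1.3, suppose that $X$ has a parametrization $\mathbb R^n\ni\vartheta\mapsto\phi(\vartheta)\in X$ with Zariski-dense image. Assume that $\phi$ is polynomial in some of the $\vartheta_j$ and trigonometric polynomial in the others. Then, for $f\in\mathcal R_B$, the coordinates and the samples of $f\circ\phi$ on a product grid of $\mathcal O(B^n)$ points can be computed from each other with $\mathcal O(B^n\log^3B)$ operations.*

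*Proof.* Put $\zeta_j:=\vartheta_j$ or $\zeta_j:=\mathrm e^{\mathrm i\vartheta_j}$, respectively. The pull-back makes $\mathbb C(\zeta)$ an algebraic extension of $\mathbb C(X)$. For a fixed multi-index $\gamma$, the function $\zeta^{B\gamma}(f\circ\phi)$ is a polynomial of degree $\mathcal O(B)$. Univariate evaluation and interpolation convert between its coefficients and the samples.

Proposition 3.7, with $S=R$ and the monomials $\zeta^\alpha(\zeta^{-\gamma}\tau)^B$, turns these coefficients into a representative. For the converse, apply it with $S=\mathbb C[\zeta^{-\gamma}\tau]$ and $t=\zeta$ to the monomials of a presentation of $R$. Theorem 1.3 does the rest. $\square$

An example is the non-compact docking space $\mathbb R^3\times\mathrm{SO}(3)$, in Cartesian coordinates and Euler angles. Here $G$ may be any closed subgroup of $\mathrm{SO}(3)\times\mathrm{SO}(3)$, acting by rotations of the two molecules.

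A second consequence concerns the restriction of representations.

**Corollary 4.2.** *Fix a compact connected Lie group $\tilde G$ and a closed subgroup $G$. Put $h:=(\dim\tilde G+\operatorname{rank}\tilde G)/2$. Let $\Lambda_B$ be the set of sums of at most $B$ terms from a fixed finite generating set of the dominant weights of $\tilde G$.*

*The irreducible $\tilde G$-modules $V_\lambda$ have weight bases that do not depend on $G$, and $G$-adapted bases, with the following property. On the space $\bigoplus_{\lambda\in\Lambda_B}V_\lambda$, whose dimension is of order $B^h$, the change of basis costs $\mathcal O(B^h\log^3B)$ operations in either direction.*

*Proof.* Form the spaces $A_\lambda$ for $\tilde G$. By (1), their sum is the coordinate ring of an irreducible variety with $\mathcal R_B=\bigoplus_{\lambda\in\Lambda_B}A_\lambda$. Its dimension is $h$ by Weyl's formula. Let $Z$ be the maximal torus, acting by right translations. Its weight spaces are the $A_\lambda$. Apply Theorem 1.3 once to $\tilde G$ and once to $G$, with the same presentation. $\square$

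For the diagonal subgroup of a product of two copies of a group, this decomposes all tensor products up to a bandlimit in quasi-linear time, in the bases of the corollary. For fast Clebsch-Gordan products in the standard bases of $\mathrm{SO}(3)$, see Xie et al. [2026].

## 5 Discussion, conclusions, and open problems

We have shown that, in exact arithmetic with precomputation, Gaussian space has a quasi-linear Fourier transform for every fixed compact symmetry group. The proof uses no explicit special functions, no subgroup chain, and no assumption on orbits or multiplicities. It rests on the finite generation of the algebra of highest weight vectors and on the finite rank of the integrals (4).

The results are statements about arithmetic complexity. The implied constants are large, mainly because of the factor $3^\rho$ in Lemma 3.4, and we have not implemented the algorithms. The number of stored constants is bounded by the number of operations, but we have not bounded the time needed to find them.

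Three problems remain open.

1. **Orthonormality.** Our basis and its dual both have fast transforms. We do not know whether a single orthonormal adapted basis with this property exists for every $G$.
2. **Stability.** Monomial bases can be badly conditioned, and we prove no floating-point error bound. A stable version would be needed for applications in docking or many-body computations.
3. **The third logarithm.** It arises only in the recursion of Proposition 3.3. Removing it there would give the complexity $\mathcal O(B^d\log^2B)$ for all transforms of Theorem 1.2.
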